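# Constant-Shift Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain sampler becomes a deterministic, invertible map if it recycles one uniform variable and shifts it by a constant at every step. Such maps preserve the target. They underlie mixed variational flows, whose convergence guarantees assume that the map is ergodic. We prove ergodicity for almost every shift whenever the original chain is ergodic. The theorem covers chains whose moves preserve a reference measure, provided that the target has a square-integrable density and a support of finite reference measure. A variant needs no integrability assumption and gives an exact ergodic Metropolis map for every absolutely continuous distribution on $\mathbb R^d$. Random-walk proposals on supports of infinite volume remain open.

## 1 Introduction

Markov chain Monte Carlo consumes a stream of independent uniform variables, and it is natural to ask how much of this randomness is needed. For many samplers, the stream can be replaced by a completely uniformly distributed sequence, which imitates independence in blocks of every length [2]. On a finite space, one can instead keep a deterministic counter at every state [6], at a memory cost exponential in the number of variables.

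Murray and Elliott [9] and Neal [10] proposed a more economical construction. The uniform variable $u$ becomes part of the state. Before each transition it is shifted by a number $\delta$, and afterwards it is reset so that the transition can be undone. For a Metropolis proposal $x'$ with density ratio $r$ (see also [11]), the update is

$$
u\leftarrow u+\delta \bmod 1,\qquad\text{then}\qquad (x,u)\leftarrow(x',u/r)\ \text{ if } u<r. \tag{1}
$$

The target is preserved whatever shifts are used, even if they are all equal. Whether the sampler then converges is a separate question.

This question has become important in variational inference. A mixed variational flow, or MixFlow, averages the images of an initial distribution under the iterates of one invertible map [17, 3]. It converges to the target if the map is measure-preserving and ergodic. Xu and Campbell [16] build exactly measure-preserving maps from (1) and prove convergence when the shifts are drawn independently. For a single fixed map, ergodicity remains an assumption.

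The ergodicity results we know for related constant-shift or constant-speed samplers are low-dimensional. They treat inverse-CDF rotations in one dimension, a continuous-time Gibbs flow in two dimensions [12], and chaotic Boltzmann machines with two units [13]. Each reduces to a rotation.

In this paper, we prove that almost every constant shift gives an ergodic map, in any dimension and without smoothness assumptions on the target. We represent the sampler as straight-line motion on a surface, with the shift as the slope. For finite chains, this representation reduces the problem to the theorem of Kerckhoff, Masur and Smillie [7]. For continuous targets, it produces an uncountable family of generally noncompact surfaces, to which that theorem does not apply.

We therefore give a direct proof, by showing that a certain resolvent is superharmonic in a complexified shift. Complexifying the direction and varying a Dirichlet norm are ideas from Forni's work on compact surfaces [4, 5]. Related tools are Treviño's ergodicity criterion [15] and the plurisubharmonicity of harmonic-map energy [14]. Our proof does not invoke these results.

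## 2 Constant-Shift Sampling

Let $Z$ be a standard Borel space with a $\sigma$-finite *reference measure* $\lambda$. The target has probability density $\pi$ with respect to $\lambda$, and its support is $S=\{\pi>0\}$. Let $g_1,\dots,g_J$ be bimeasurable bijections of $Z$ that preserve $\lambda$.

Consider the chain $K$ that moves from $z$ to $g_jz$ with probability $p_j(z)$. Put $a_j(z)=\pi(z)p_j(z)$. We assume that the target is stationary:

$$
\sum_j a_j(z)=\pi(z)=\sum_j a_j(g_j^{-1}z)\qquad\text{for all } z. \tag{2}
$$

Thus $[0,\pi(z))$ has two partitions into half-open intervals. The *outgoing* intervals $O_j(z)$ have lengths $a_j(z)$, and the *incoming* intervals $I_j(z)$ have lengths $a_j(g_j^{-1}z)$. They may be ordered in any measurable way. By default, we order them by $j$. Note that $O_j(z)$ and $I_j(g_jz)$ have the same length.

It is convenient to store $v=u\pi(z)$ in place of $u$. Fix a measurable function $h:S\to(0,\infty)$.

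> **Algorithm 1: One constant-shift step.**
>
> **Input:** $z\in S$, $v\in[0,\pi(z))$ and $\delta\in\mathbb R$.
>
> Step 1: Set $v\leftarrow v+\delta h(z)\bmod \pi(z)$.
>
> Step 2: Find the index $j$ with $v\in O_j(z)$.
>
> Step 3: Set $v\leftarrow v-\min O_j(z)+\min I_j(g_jz)$ and $z\leftarrow g_jz$.
>
> **Output:** the new state $(z,v)$.

The choice $h=\pi$ gives $u\leftarrow u+\delta\bmod1$, which is the construction of [9] with a constant stream. The choice $h=1$ adds a constant to $v$ instead. Neither needs the normalizing constant of $\pi$, since rescaling $\pi$ only rescales $v$ and, when $h=1$, the shift.

Let $\Omega=\{(z,v):0\le v<\pi(z)\}$, with probability measure $\mu=\lambda(dz)\,dv$. Under $\mu$, the state $z$ follows the target and $u$ is an independent uniform variable. Write $R_\delta$ for Step 1 and $G$ for Steps 2 and 3. Both are $\mu$-preserving bijections: $R_\delta$ rotates each fibre, and $G$ translates $O_j(z)$ onto $I_j(g_jz)$ while $g_j$ preserves $\lambda$. The sampler iterates

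$$T_\delta=G\circ R_\delta .$$

Continuous proposals fit this scheme once the variable generating them is included in the state. Let $q$ be an absolutely continuous $\sigma$-finite measure on $\mathbb R^d$, and let $\pi(x)$ be the target density with respect to $q$. Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. A proposal is a measurable involution $\iota(x,w)=(x',w')$ of $\mathbb R^d\times\mathbb T^d$ that preserves $q(dx)\,dw$.

> **Algorithm 2: One deterministic Metropolis step.**
>
> **Input:** the current state, shifts $\xi\in\mathbb T^d$ and $\delta\in\mathbb R$, and $c\in(0,1]$.
>
> Step 1: Refresh by (a) $w\leftarrow w+\xi$, or by (b) $(w,\bar w)\leftarrow(\bar w+\xi,w)$, where $\bar w\in\mathbb T^d$ is an extra state variable.
>
> Step 2: Set $u\leftarrow u+\delta h(x)/\pi(x)\bmod1$.
>
> Step 3: Compute $(x',w')=\iota(x,w)$ and $r=\pi(x')/\pi(x)$.
>
> Step 4: If $u<c\min(1,r)$, set $(x,w,u)\leftarrow(x',w',u/r)$.
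>
> **Output:** the new state.

The same refresh is used at every step. The value $c=1$ gives the usual acceptance rule. With $c=1$, $h=\pi$ and refresh (b), this is the construction of Xu and Campbell [16] for such proposals, written in quantile coordinates.

## 3 Analysis

**Definition.** The chain $K$ is *ergodic* if every bounded measurable $\varphi$ satisfying

$$
\varphi(g_jz)=\varphi(z)\quad\text{for all $j$ and almost every $z$ with } a_j(z)>0 \tag{3}
$$

is almost everywhere constant on $S$. The map $T_\delta$ is *ergodic* if every bounded measurable $T_\delta$-invariant function is $\mu$-almost everywhere constant.

Condition (3) is equivalent to $K\varphi=\varphi$, so this is the usual notion for a stationary chain. On a finite support it means irreducibility.

If there is one state and one move, then $T_\delta$ is a circle rotation, which is ergodic for all but countably many $\delta$. In general, the state and the uniform variable feed back on each other. Our main theorem says that this feedback almost never creates a conserved quantity.

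**Theorem 1.** *Suppose that $\lambda(S)<\infty$ and $\int\pi h\,d\lambda<\infty$. If $K$ is ergodic, then $T_\delta$ is ergodic for Lebesgue-almost every $\delta$. If $K$ is not ergodic, then no $T_\delta$ is ergodic.*

For $h=\pi$, the integrability condition is $\pi\in L^2(\lambda)$. For $h=1$, it always holds.

**Corollary 2.** *Under these assumptions, let $K$ be ergodic. For almost every $\delta$, both of the following hold.*

1. *For every $f$ integrable under the target and $\mu$-almost every initial state, $\frac1N\sum_{n<N}f(z_n)\to\int f\pi\,d\lambda$.*
2. *For every probability measure $\nu\ll\mu$, the MixFlow $\frac1N\sum_{n<N}(T_\delta^n)_*\nu$ converges to $\mu$ in total variation.*

The first statement is Birkhoff's theorem. The second follows, as in [17, 16], from the $L^1$ ergodic theorem for $T_\delta^{-1}$ applied to $d\nu/d\mu$.

The proof of Theorem 1 is in Appendix A. We attach a cylinder to each state and glue the cylinders using $G$. For $\tau=\delta+ib$ with $b>0$, we define an energy that heavily penalizes variation along lines of slope $\delta$ when $b$ is small. A quantity $m(\tau)$ then measures how well a given mean-zero function correlates with functions of small energy.

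Three facts complete the argument. First, $m$ is superharmonic, so $m(i)$ bounds an average of its boundary values. Second, the boundary value at $\delta$ detects correlation with any conserved quantity of $T_\delta$. Third, ergodicity of $K$ lets us make $m(i)$ arbitrarily small by increasing the weight on the energy.

The next theorem, proved in Appendix B, also removes the randomness from the proposals. The *ordinary chain* is the chain on $x$ that draws $w$ and $u$ afresh at every step.

**Theorem 3.** *In Algorithm 2, suppose that $q\{\pi>0\}<\infty$, that $\int\pi h\,dq<\infty$, and that the ordinary chain is ergodic. With $x$ drawn from the target and $w$ independently uniform, suppose also that:*

- *either $c<1$, or $\pi(x')\ne\pi(x)$ almost surely;*
- *if refresh (b) is used, then $w-w'$ has a density on $\mathbb T^d$.*

*If $1,\xi_1,\dots,\xi_d$ are rationally independent, then for almost every $\delta$ the map is ergodic and the conclusions of Corollary 2 hold.*

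## 4 Examples

### 4.1 Finite Models

Every finite chain has the required form: identify the states with $\mathbb Z/n\mathbb Z$, let $\lambda$ be counting measure, and take $g_jz=z+j$.

In particular, Theorem 1 covers systematic-scan Gibbs sampling for any positive finite graphical model, with the scan position included in the state. In the variable $u$, both partitions are given by the current full conditional. The sampler thus needs just one extra real number.

For irreducible finite chains, the glued cylinders form a compact connected translation surface. Almost every direction on such a surface is uniquely ergodic [7], which gives a second proof in this case.

### 4.2 Continuous Targets

Let $\Psi$ be the coordinatewise standard normal quantile map. Theorem 3 applies to the following proposals. On the null set where $w$ has a zero coordinate, we let $\iota$ be the identity.

- **Gaussian random walk.** Take $q$ to be Lebesgue measure and $\iota(x,w)=(x+\sigma\Psi(w),-w)$ with $\sigma>0$. The support must have finite volume.
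- **Preconditioned Crank–Nicolson.** Take $q=\mathcal N(0,I)$ and $a^2+\sigma^2=1$ with $\sigma>0$. Set $x'=ax+\sigma\Psi(w)$ and $\Psi(w')=\sigma x-a\Psi(w)$.
- **Independence sampler.** Take $q$ to be a product probability measure with positive density and quantile map $\Psi_q$. Set $\iota(x,w)=(\Psi_q(w),\Psi_q^{-1}(x))$.

In each case, $x'$ has an everywhere positive density given $x$, so the ordinary chain is ergodic. Ties have probability zero if the positive level sets of $\pi$ are null. The difference $w-w'$ is uniform in the first and third cases. In the second, it has a density conditionally on $w$.

The second proposal with $h=1$ and $c<1$ leaves no condition to check. It gives an ergodic map for **every** absolutely continuous distribution on $\mathbb R^d$, at the cost of one unnormalized density evaluation per step.

### 4.3 Two Cautionary Examples

An irrational shift is not always enough. Fix any $\delta\in(0,1/2)$ and take $h=\pi$. Consider the uniform target on $\{0,1\}$ and the chain whose first move flips the state with probability $2\delta$. One step gives

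$$u'=u+\delta\bmod1,\qquad z'=z+\mathbf 1\{u'<2\delta\}\bmod2.$$

This conserves $z+\mathbf 1\{u<\delta\}\bmod2$. The exceptional shifts in Theorem 1 must therefore depend on the chain.

Convergence can also be slow. For simple random walk on a cycle of length $n$, the sampler moves right exactly when $u_0+t\delta\bmod1<1/2$. For almost every $\delta$, classical discrepancy bounds [8] limit its displacement after $N$ steps to $O(\log^2N)$. Crossing the cycle then takes $\exp(\Omega(\sqrt n))$ steps, although the random walk needs only $O(n^2)$ on average.

## 5 Conclusions and Future Work

We have shown that one recycled uniform variable and a generic constant shift suffice for consistency of a broad class of samplers. This proves the ergodicity assumption of MixFlows for the corresponding maps, in every dimension. The guarantee is qualitative and assumes exact arithmetic. Section 4.3 rules out a general bound polynomial in the relaxation time of the original chain.

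Two extensions remain open. The first is to allow $\lambda(S)=\infty$, which would include random-walk proposals for targets with full support. The second concerns maps in which some step changes the density value without rescaling $u$. These include Hamiltonian Monte Carlo with a quantile refresh of the momentum, and the map of [3], which keeps one uniform variable per coordinate. Our theorems do not cover them, because the cancellation in Lemma 4(i) below fails.

## A Proof of Theorem 1

A nonconstant solution of (3), viewed as a function on $\Omega$, is invariant under every $T_\delta$. This proves the last statement of the theorem. From now on, $K$ is ergodic.

We first set up the surface and its functions. We then prove superharmonicity, bound the boundary values, and combine the two.

### A.1 Notation

Regard $v$ as a point of the circle $\mathbb R/\pi(z)\mathbb Z$. For $\omega=(z,v)$, write $\omega+s=(z,v+s)$ and $h(\omega)=h(z)$. Let

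$$
\Sigma=\{(\omega,y):\omega\in\Omega,\ 0\le y\le h(\omega)\},\qquad \alpha=\mu(d\omega)\,dy.
$$

Each $z\in S$ contributes a cylinder of circumference $\pi(z)$ and height $h(z)$. The measure $\alpha$ has finite mass $\int\pi h\,d\lambda$. Norms and inner products are those of real $L^2(\alpha)$ or its powers.

Let $V$ consist of the bounded measurable functions on $\Sigma$ that are Lipschitz on each cylinder, with a constant independent of $z$, and satisfy

$$
F(\omega,h(\omega))=F(G\omega,0)\qquad\text{for all }\omega. \tag{4}
$$

Write $X=\partial_v$ and $Y=\partial_y$. Let $\mathcal H$ be the closure of $\{(F,XF,YF):F\in V\}$ in $L^2(\alpha)^3$. We continue to write $F,XF,YF$ for the components of an element of $\mathcal H$.

**Lemma 4.**

*(i) For all $E,F\in\mathcal H$, we have $\langle XF,YE\rangle=\langle YF,XE\rangle$.*

*(ii) If $F\in\mathcal H$ and $XF=YF=0$, then $F$ is constant.*

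*Proof.* (i) By continuity, we may assume $E,F\in V$. On each cylinder,

$$
\iint (XF\,YE-YF\,XE)\,dv\,dy=\int_{y=0}F\,XE\,dv-\int_{y=h(z)}F\,XE\,dv .
$$

This follows by mollifying in $v$, integrating by parts and passing to the limit. Now integrate over $z$. All integrands are bounded, and $\alpha$ and $\mu$ are finite. Since $G$ is a translation on each outgoing interval, (4) gives

$$(F\,XE)(\omega,h(\omega))=(F\,XE)(G\omega,0)$$

for almost every $\omega$. Since $G$ preserves $\mu$, the two boundary integrals cancel.

(ii) Choose $F_n\in V$ with $\sum_n(\|F_n-F\|^2+\|XF_n\|^2+\|YF_n\|^2)<\infty$. For almost every $z$, the restrictions of $F_n$ to cylinder $z$ converge in the Sobolev space $H^1$ to a constant $\varphi(z)$. By the trace theorem, their values on both boundary circles converge to $\varphi(z)$ in $L^2$.

The maps $g_j$ preserve null sets. Applying (4) on $O_j(z)$ therefore gives $\varphi(z)=\varphi(g_jz)$ for almost every $z$ with $a_j(z)>0$. Ergodicity of $K$, applied to $\arctan\varphi$, shows that $\varphi$ is constant. ∎

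### A.2 The Resolvent Is Superharmonic

For $\tau=\delta+ib$ with $b>0$, define

$$
D_1F=b^{1/2}XF,\qquad D_2F=b^{-1/2}(YF+\delta XF),\qquad DF=(D_1F,D_2F).
$$

Put $Q_\tau(F,E)=\langle DF,DE\rangle$ and $Q_\tau(F)=Q_\tau(F,F)$. For $f\in L^2(\alpha)$ and $\eta>0$, let

$$
m_\eta(\tau)=\sup_{F\in\mathcal H}\big\{2\langle f,F\rangle-\|F\|^2-\eta Q_\tau(F)\big\}. \tag{5}
$$

Clearly $0\le m_\eta\le\|f\|^2$.

**Proposition 5.** *The function $m_\eta$ is smooth and superharmonic on the upper half-plane.*

*Proof.* The form $B(F,E)=\langle F,E\rangle+\eta Q_\tau(F,E)$ is bounded and coercive on $\mathcal H$, and it depends smoothly on $\tau$. Hence (5) has a unique maximizer $F$, which is smooth in $\tau$ and satisfies

$$
B(F,E)=\langle f,E\rangle\quad\text{for all }E\in\mathcal H,\qquad m_\eta=\langle f,F\rangle=B(F,F). \tag{6}
$$

Let $\partial$ be either $\partial_b$ or $\partial_\delta$. Differentiating (6) gives

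$$
B(\partial F,E)=-\eta(\partial Q)(F,E). \tag{7}
$$

It follows that $\partial m_\eta=B(F,\partial F)=-\eta(\partial Q)(F,F)$. Differentiating again and using (7),

$$
\partial^2m_\eta=-\eta(\partial^2Q)(F,F)+2B(\partial F,\partial F). \tag{8}
$$

Set $W=(D_1F,-D_2F)$ and $D^\perp E=(D_2E,-D_1E)$. Direct differentiation of $Q$ yields

$$
(\partial_bQ)(F,E)=b^{-1}\langle W,DE\rangle,\qquad
(\partial_\delta Q)(F,E)=b^{-1}\langle W,D^\perp E\rangle,
$$

$$
(\partial_b^2Q+\partial_\delta^2Q)(F,F)=2b^{-2}\|W\|^2.
$$

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the closures of $D\mathcal H$ and $D^\perp\mathcal H$. These two subspaces are orthogonal, because Lemma 4(i) gives

$$
\langle DE,D^\perp E'\rangle=\langle XE,YE'\rangle-\langle YE,XE'\rangle=0.
$$

Take $E=\partial_bF$ in (7). Since $\eta\|DE\|^2\le B(E,E)$,

$$
B(E,E)\le\eta b^{-1}\|\Pi_1W\|\,\|DE\|\le\eta^{1/2}b^{-1}\|\Pi_1W\|\,B(E,E)^{1/2}.
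$$

Thus $B(\partial_bF,\partial_bF)\le\eta b^{-2}\|\Pi_1W\|^2$. In the same way, $B(\partial_\delta F,\partial_\delta F)\le\eta b^{-2}\|\Pi_2W\|^2$. Summing (8) over the two derivatives, we obtain

$$
(\partial_b^2+\partial_\delta^2)m_\eta\le2\eta b^{-2}\big(\|\Pi_1W\|^2+\|\Pi_2W\|^2-\|W\|^2\big)\le0. \qquad ∎
$$

### A.3 Conserved Quantities Have Small Energy

Fix any $\delta$ and write $T=T_\delta$. Let $\gamma(\omega)$ be the distance from $\omega$, along its circle, to the nearest endpoint of an incoming interval. Then $\gamma(T\omega)$ is the distance from $R_\delta\omega$ to the nearest endpoint of an outgoing interval. In particular, both $\gamma$ and $\gamma\circ T$ are 1-Lipschitz on each circle, and

$$
\gamma(T\omega)>|s|\quad\Longrightarrow\quad T(\omega+s)=T\omega+s. \tag{9}
$$

Each circle has at most $J$ incoming endpoints, so

$$
\mu\{\gamma\le s\}\le2J\lambda(S)\,s. \tag{10}
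$$

This is the only use of the assumption $\lambda(S)<\infty$.

Define $t_n(\omega)$ for $n\in\mathbb Z$ by $t_0=0$ and $t_{n+1}-t_n=h(T^n\omega)$. For $\varepsilon>0$, let

$$
\ell(\omega,y)=\inf_{n\in\mathbb Z}\max\big\{\varepsilon|t_n(\omega)-y|,\ \gamma(T^n\omega)/\varepsilon\big\}.
$$

This measurable function is a rescaled distance to the discontinuities met by the orbit of $\omega$. Put $M=4J\lambda(S)$.

**Lemma 6.**

*(i) For all $\omega$, we have $\ell(\omega,h(\omega))=\ell(T\omega,0)$.*

*(ii) The function $\ell$ is $\varepsilon$-Lipschitz in $y$ and $(2/\varepsilon)$-Lipschitz in $v$.*

*(iii) For every $s>0$, we have $\alpha\{\ell<s\}\le Ms^2$.*

*Proof.* Part (i) follows from $t_{n+1}(\omega)-h(\omega)=t_n(T\omega)$. The bound in $y$ is immediate.

For the bound in $v$, fix a displacement $s$ and an index $n$. List the indices $1,2,\dots,n$ if $n\ge1$, and $0,-1,\dots,n$ if $n\le0$. Let $j$ be the first listed index with $\gamma(T^j\omega)\le|s|$, or $j=n$ if there is none.

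By (9), we have $T^k(\omega+s)=T^k\omega+s$ for $0\le k<j$ in the first case, and for $j\le k\le0$ in the second. Hence $t_j(\omega+s)=t_j(\omega)$. The Lipschitz property of $\gamma\circ T$ in the first case, and of $\gamma$ in the second, gives

$$
\gamma(T^j(\omega+s))\le\gamma(T^j\omega)+|s|\le\gamma(T^n\omega)+2|s|.
$$

Also $|t_j(\omega)-y|\le|t_n(\omega)-y|$, because $t_0\le y\le t_1$. Taking the infimum over $n$ yields $\ell(\omega+s,y)\le\ell(\omega,y)+2|s|/\varepsilon$. This proves (ii).

For (iii), take a union bound over $n$. In the $n$th term, substitute $\omega'=T^n\omega$ and $t=y-t_n(\omega)$. Since $T$ preserves $\mu$,

$$
\alpha\{\ell<s\}\le\int\mathbf 1\{\gamma(\omega')<s\varepsilon\}\sum_n\int_{t_{-n}(\omega')}^{t_{1-n}(\omega')}\mathbf 1\{|t|<s/\varepsilon\}\,dt\;\mu(d\omega').
$$

The intervals of integration have disjoint interiors, so the sum is at most $2s/\varepsilon$. Now apply (10). ∎

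**Proposition 7.** *Let $\varphi$ be bounded and $T_\delta$-invariant, and put $\varphi^\delta(\omega,y)=\varphi(\omega-\delta y)$. For every $f$ and $\eta$,*

$$
\liminf_{b\downarrow0}m_\eta(\delta+ib)\ge2\langle f,\varphi^\delta\rangle-\|\varphi^\delta\|^2 .
$$

*Proof.* Setting $\varphi=0$ on a null set of orbits, we may assume that $\varphi\circ T=\varphi$ everywhere. Let $A=\sup|\varphi|$ and $\varepsilon=\sqrt b$.

Change coordinates on each cylinder by the shear $v\mapsto v-\delta y$. This preserves $\alpha$ and uniform Lipschitz continuity. In the new coordinates, $\varphi^\delta$ becomes $\varphi(\omega)$, while condition (4) and the energy become

$$
F(\omega,h(\omega))=F(T\omega,0),\qquad Q(F)=\varepsilon^2\|XF\|^2+\varepsilon^{-2}\|YF\|^2. \tag{11}
$$

We smooth $\varphi$ along the circles and cut it off near the discontinuities. Fix $\rho\in(0,1/e)$, and put $L=\log(1/\rho)$ and $\beta=\rho^2\varepsilon$. Define

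$$
\bar\varphi(\omega)=\frac1{2\beta}\int_{-\beta}^{\beta}\varphi(\omega+s)\,ds,\qquad
\chi=\begin{cases}0,&\ell\le\rho^2,\\ L^{-1}\log(\ell/\rho^2),&\rho^2<\ell<\rho,\\ 1,&\ell\ge\rho,\end{cases}
$$

and let $F=\chi\bar\varphi$. Both factors are bounded and uniformly Lipschitz on the cylinders.

We check the matching condition in (11). The cutoff $\chi$ satisfies it by Lemma 6(i). If $\gamma(T\omega)>\beta$, then (9) and invariance give $\bar\varphi(\omega)=\bar\varphi(T\omega)$. Otherwise $\ell(T\omega,0)\le\rho^2$, and $F$ vanishes on both sides. Thus $F$ is admissible in (5).

By Lemma 6(ii) and (iii),

$$
Q(\chi)\le\frac5{L^2}\int_{\{\rho^2<\ell<\rho\}}\ell^{-2}\,d\alpha
\le\frac5{L^2}\Big(M+2\int_{\rho^2}^{\rho}\frac{Ms^2}{s^3}\,ds\Big)\le\frac{15M}L .
$$

Moreover, $Y\bar\varphi=0$ and $X\bar\varphi=(\varphi(\cdot+\beta)-\varphi(\cdot-\beta))/(2\beta)$. The product rule now gives

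$$
Q(F)\le\frac{30MA^2}L+\frac1{2\rho^4}\|\varphi(\cdot+\beta)-\varphi(\cdot-\beta)\|^2 .
$$

Lemma 6(iii) also gives

$$
\|F-\varphi\|\le\|\bar\varphi-\varphi\|+A\sqrt M\rho .
$$

Let $b\downarrow0$ with $\rho$ fixed, so that $\beta\to0$. Translation is continuous in $L^2$ on each circle, and hence in $L^2(\alpha)$ by dominated convergence. Therefore

$$\limsup_{b\downarrow0} Q(F)\le30MA^2/L,\qquad \limsup_{b\downarrow0}\|F-\varphi\|\le A\sqrt M\rho.$$

Undo the shear, substitute $F$ into (5), and let $\rho\downarrow0$. ∎

### A.4 Proof of Theorem 1

Fix $f\in L^2(\alpha)$ with $\int f\,d\alpha=0$. We first show that

$$
m_\eta(i)\to0\qquad\text{as }\eta\to\infty. \tag{12}
$$

Let $F_\eta$ be the maximizer at $\tau=i$. By (6),

$$\|F_\eta\|^2+\eta\big(\|XF_\eta\|^2+\|YF_\eta\|^2\big)\le\|f\|^2.$$

Hence, for $\eta\ge1$, the family is bounded in $\mathcal H$, and every weak limit point as $\eta\to\infty$ has zero derivatives. Such a limit is constant by Lemma 4(ii). Since $m_\eta(i)=\langle f,F_\eta\rangle$ and $f$ has mean zero, (12) follows.

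Let $C$ be the standard Cauchy distribution. By Proposition 5, $m_\eta$ is bounded, continuous and superharmonic on $\{\operatorname{Im}\tau\ge b\}$. It therefore dominates its Poisson integral:

$$
\int m_\eta(\delta+ib)\,C(d\delta)\le m_\eta\big(i(1+b)\big).
$$

Put $m_\eta^*(\delta)=\liminf_{n\to\infty}m_\eta(\delta+i/n)$. Fatou's lemma gives $\int m_\eta^*\,dC\le m_\eta(i)$. Together with (12), this shows that

$$
\inf_{\eta\in\mathbb N}m_\eta^*(\delta)=0\qquad\text{for almost every }\delta. \tag{13}
$$

Choose a countable dense set of mean-zero functions $f$ in $L^2(\alpha)$. For almost every $\delta$, equation (13) holds for all of them. Fix such a $\delta$, and let $\varphi$ be bounded and $T_\delta$-invariant. Applying Proposition 7 to $s\varphi$ gives

$$
2s\langle f,\varphi^\delta\rangle-s^2\|\varphi^\delta\|^2\le0\qquad\text{for every }s\in\mathbb R.
$$

Thus $\langle f,\varphi^\delta\rangle=0$ for each chosen $f$, and $\varphi^\delta$ is constant $\alpha$-almost everywhere. Since $h>0$, the function $\varphi$ is constant $\mu$-almost everywhere. ∎

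**Remark 8.** The shift does not conceal a random stream in its digits. Suppose that $h\le H$, and run the sampler with shifts $\delta$ and $\delta'$ from a common initial state drawn from $\mu$. By (9), the first $N$ moves agree if $\gamma(T_\delta^n\omega)>nH|\delta-\delta'|$ for all $1\le n\le N$. By (10), this fails with probability at most $J\lambda(S)HN(N+1)|\delta-\delta'|$. With high probability, rounding the shift to $O(\log N)$ digits leaves the first $N$ moves unchanged.

## B Proof of Theorem 3

Let $z=(x,w)$ for refresh (a) and $z=(x,w,\bar w)$ for refresh (b). Let $\lambda$ be the product of $q$ with Haar measure on the torus variables. Extend $\iota$ by leaving $\bar w$ fixed. The refresh $U$ preserves both $\lambda$ and the value of $\pi$. Set

$$
g_1=\iota U,\qquad g_2=U,\qquad a_1(z)=c\min\{\pi(Uz),\pi(\iota Uz)\},\qquad a_2=\pi-a_1.
$$

The incoming lengths at $z$ are $c\min\{\pi(z),\pi(\iota z)\}$ and its complement in $\pi(z)$. Hence (2) holds and $O_j(z)=I_j(g_jz)$. The map $G$ leaves $v=u\pi$ unchanged, so Algorithm 1 coincides with Algorithm 2. By Theorem 1, it suffices to prove that $K$ is ergodic.

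Let $\varphi$ be a bounded solution of (3). All identities below hold almost everywhere.

**Lemma 9.** *We have $\varphi\circ U=\varphi$ on $S$ and $\varphi\circ\iota=\varphi$ on $S\cap\iota S$.*

*Proof.* Put $\psi=\varphi\circ U^{-1}$. For $z\in S$, condition (3) says that

$$
\psi(z)=\varphi(\iota z)\ \text{ if }\pi(\iota z)>0,\qquad
\psi(z)=\varphi(z)\ \text{ if }c<1\text{ or }\pi(\iota z)<\pi(z).
$$

If $c<1$, both claims follow at once. Suppose that $c=1$. If $\pi(\iota z)=0$, then $\psi(z)=\varphi(z)$. If $0<\pi(\iota z)<\pi(z)$, then both relations apply at $z$ and the first applies at $\iota z$. They give

$$\psi(z)=\varphi(z)=\varphi(\iota z)=\psi(\iota z).$$

Since ties are null, these cases account for almost every point of $S$. ∎

*Proof of Theorem 3.* We show that $\varphi$ depends only on $x$.

For refresh (a), this follows from Lemma 9 and the Kronecker–Weyl theorem [8], by which translation by $\xi$ is ergodic on $\mathbb T^d$. A torus translation replaces independent draws in the same way in [1].

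For refresh (b), let $e_k$ be the character of $\mathbb T^d$ with frequency $k\in\mathbb Z^d$. The map $U^2$ translates $(w,\bar w)$ by $(\xi,\xi)$. Invariance under $U^2$ and rational independence force the Fourier expansion of $\varphi$ to have the form

$$
\varphi(x,w,\bar w)=\sum_k\varphi_k(x)\,e_k(w-\bar w).
$$

Invariance under $U$ gives $\varphi_{-k}=e_k(\xi)\varphi_k$. Whenever $\pi(x)\pi(x')>0$, invariance under $\iota$ gives

$$
\varphi_k(x')=\varphi_k(x)\,e_k(w-w').
$$

Comparing this identity for $k$ and $-k$, we obtain

$$
\varphi_k(x)\big(e_{2k}(w-w')-1\big)=0.
$$

For $k\ne0$, the second factor is almost surely nonzero, because $w-w'$ has a density. Thus $\varphi_k(x)=0$ at almost every $x$ from which a proposal has positive probability of landing in the support.

The remaining points of the support form a null set. Indeed, the ordinary chain never moves from them, so every measurable subset of them is invariant, whereas that chain is ergodic and the target has no atoms. Hence $\varphi=\varphi_0(x)$.

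For either refresh, Lemma 9 now shows that $\varphi$ is an invariant function of the ordinary chain. It is therefore constant, and $K$ is ergodic. ∎
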